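# Dimension-Free Rigidity of Natural Coordinates

Claude

*Autonomous unpublished manuscript*

**Natural coordinates represent a data source as the image of a uniformly distributed cube. When they are finely quantized, their mean squared stretching multiplies the distortion by a factor that is at least 1. A theorem shows that, for a source with a density in $\mathbb R^n$, this factor is close to 1 only if the coordinate map is close in mean square to a similarity. The estimate is independent of $n$ and assumes neither injectivity nor independence of the source components. A second theorem concludes that the factor stays bounded away from 1, uniformly in the dimension, for Gaussians, for ellipsoids ($n\ge2$), and for each memoryless source of finite variance and entropy that is not uniform on an interval.**

Natural coordinates were introduced by Hecht-Nielsen (1), who proposed that optimal replicator networks form them in the limit of many dimensions and many quantization levels. Gersho and Bucklew (2) had earlier observed that a smooth change of variables followed by a uniform quantizer (a compander) is exactly optimal only under a conformality condition that few sources meet. Later studies considered compressors for memoryless and spherically symmetric sources (3), and learned transforms followed by lattices (4). In many dimensions, however, a map can be far from conformal in a small fraction of its directions at negligible cost. This report asks whether that freedom is enough to make natural coordinates nearly optimal.

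Here a source is a random vector $X$ in $\mathbb R^n$ with a density, finite variance, and finite differential entropy $h(X)$. Let $U$ be uniform on $Q=[0,1]^n$. A natural coordinate system for $X$ is a measurable map $\phi:Q\to\mathbb R^n$ such that $\phi(U)$ has the law of $X$. This includes the diffeomorphisms of (1) when the data manifold has full dimension. Define the *stretch loss*

$$L(\phi)=\frac{E|d\phi(U)|^2}{n\,e^{2h(X)/n}}\tag{1}$$

where $|\cdot|$ is the Frobenius norm, and put $L(\phi)=\infty$ if $\phi$ is not in the Sobolev space $H^1$. Always $L\ge1$, and similarities give equality.

To see what $L$ measures, divide each coordinate into $N$ equal steps. Let $D_N$ be the least mean squared error in reconstructing $\phi(U)$ from the cell that contains $U$. Shannon's lower bound for coders with $N^n$ codes is $D_N^*=n\,e^{2h(X)/n}/(2\pi eN^2)$ (5). Every natural coordinate system, however rough, satisfies (6)

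$$\limsup_{N\to\infty}\frac{D_N}{D_N^*}=\frac{\pi e}{6}\,L(\phi)\tag{2}$$

The factor $\pi e/6$ is the familiar price of cubical cells, and high dimension can remove it. For $\phi$ smooth on $Q$, a lattice with white quantization error and normalized second moment $G$ replaces it by $2\pi eG$, which tends to 1 for the best lattices (7). What remains is $L$. For which sources can high dimension remove this factor too?

In a fixed dimension, such questions are approached through the rigidity estimate of Friesecke, James, and Müller (8). It bounds the variance of $d\phi$ by a multiple of the mean squared distance from $d\phi$ to the rotation group. Buchholz and Schölkopf (9) applied it to learned representations, with constants that depend on $n$. That dependence is unavoidable: the map with components $|u_j-\frac12|$ has a derivative within distance 2 of the rotations, yet this derivative has variance $n$.

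Spectral arguments apply to latent distributions, such as the Gaussian, whose first eigenfunctions are linear (10). The first eigenfunctions of the cube are cosines, and for a white Gaussian source the spectral gap gives only the empty bound $L\ge\pi/(2e)$. The following theorem shows that entropy supplies the missing control.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge1$ and $0<\varepsilon\le\frac12$, and let $\phi$ be a natural coordinate system for a source $X$ in $\mathbb R^n$ with $L(\phi)\le1+\varepsilon$. Put $c=e^{h(X)/n}$. Then there are an orthogonal matrix $O$ and a vector $b$ such that*

$$E|d\phi(U)-cO|^2+E|\phi(U)-cOU-b|^2\le\frac{C\,n\,c^2}{[\log(1/\varepsilon)]^{1/17}}\tag{3}$$

The difficulty is that a typical point of a many-dimensional cube lies close to many faces. As a result, the cube can be folded in half along a diagonal hyperplane so that the halves barely overlap. This example shows that the logarithmic factor in Eq. 3 cannot be replaced by $\varepsilon^\alpha$ for any $\alpha>2/3$ (11). In particular, the linear rate of (8) fails here.

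The proof (12–15) has three steps. First, an entropy comparison bounds the oscillation of $d\phi$ at a small scale by a contribution from coordinates near the faces. Second, testing $\phi$ against infinitesimal rigid motions converts this oscillation into a bound on the total variation, in trace norm, of a smoothed derivative. Third, because this variation is bounded, one of many disjoint boundary layers carries little of it. Repeating the first two steps at the scale of that layer makes the derivative nearly constant.

**Theorem 2.** *(i) There is an absolute constant $\gamma>0$ such that $L(\phi)\ge1+\gamma$ for every natural coordinate system of every nondegenerate Gaussian source, and of the uniform distribution on every ellipsoid of dimension $n\ge2$.*

*(ii) Let $\mu$ be a density on the line, with finite variance and entropy, that is not uniform on an interval. There is $\gamma_\mu>0$ such that $L(\phi)\ge1+\gamma_\mu$ for every $n$ and every natural coordinate system of $n$ independent samples from $\mu$.*

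The proof is in (16). One consequence is purely geometric. For all $n\ge2$, every measure-preserving $H^1$ map from the unit cube to the ball of unit volume has $\int_Q|d\phi|^2\ge(1+\gamma)n$. Its Lipschitz constant is therefore at least $\sqrt{1+\gamma}$.

A second consequence concerns coding. Optimal coders for Gaussian sources approach Shannon's bound as $N$ and then $n$ grow (5). Coders obtained by refining a fixed smooth natural coordinate system do not, even with the best white lattices in place of the stairstep. Theorem 2 of (1) lets the network change with $N$. What is excluded here is the converse strategy of finding natural coordinates first and then quantizing them ever more finely.

The constants $\gamma$ and $\gamma_\mu$ have not been computed, and the best rate in Eq. 3 remains open. Nothing is claimed for curved manifolds of positive codimension, or for coordinates whose distribution on the cube is not uniform.

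## REFERENCES AND NOTES

**1.** R. Hecht-Nielsen, *Science* **269**, 1860 (1995).

**2.** A. Gersho, *IEEE Trans. Inf. Theory* **25**, 373 (1979); J. A. Bucklew, *ibid.* **27**, 207 (1981); *ibid.* **29**, 279 (1983).

**3.** P. W. Moo and D. L. Neuhoff, *Proc. IEEE Int. Symp. Inf. Theory* (1997); S. F. Simon, *Proc. Data Compression Conf.* (1998).

**4.** E. Lei, H. Hassani, S. Saeedi Bidokhti, arXiv:2403.07320.

**5.** For Shannon's bound and Zador's high-resolution theory, see R. M. Gray and D. L. Neuhoff, *IEEE Trans. Inf. Theory* **44**, 2325 (1998).

**6. Proof of Eq. 2.** For smooth $\phi$, Taylor expansion gives $N^2D_N\to\frac1{12}\int|d\phi|^2$. This extends to $H^1$ by density, because Poincaré's inequality on each cell gives $N^2D_N\le\pi^{-2}\int|d\phi|^2$.

It remains to show that $D_N=O(N^{-2})$ forces $\phi\in H^1$. This is a saturation argument of a classical kind [R. A. DeVore and G. G. Lorentz, *Constructive Approximation* (Springer, 1993)]. Within $[\beta,1-\beta]$, the points $i/N$ are at distance at least $\beta/(N+1)$ from the points $i'/(N+1)$. Put $t=\beta/(2N+2)$. Points $u$ and $u+te_j$ of $[\beta,1-\beta]^n$ then share a cell in at least one of the two grids. Integrating over such $u$,

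$$\int|\phi(u+te_j)-\phi(u)|^2\,du\le4(D_N+D_{N+1})=O(t^2)$$

Hence $\phi$ is in $H^1$ on every interior subcube. The limit above, applied to the cells inside such a subcube, bounds its energy by $12\sup_N N^2D_N$. Thus $\phi\in H^1$.

**7.** T. Linder, R. Zamir, K. Zeger, *IEEE Trans. Inf. Theory* **45**, 548 (1999); R. Zamir and M. Feder, *ibid.* **42**, 1152 (1996).

**8.** G. Friesecke, R. D. James, S. Müller, *Commun. Pure Appl. Math.* **55**, 1461 (2002).

**9.** S. Buchholz and B. Schölkopf, *Proc. Int. Conf. Mach. Learn.* (2024), arXiv:2503.15355.

**10.** D. Klindt, Y. LeCun, R. Balestriero, arXiv:2605.26379; L. Nicollier *et al.*, arXiv:2609.21656. These concern maps that preserve the latent distribution. The first also characterizes exact minimizers of the Dirichlet energy among measure-preserving diffeomorphisms.

**11. The diagonal fold.** Let $\theta=(1,\dots,1)/\sqrt n$, $t(u)=\sum_j(u_j-\frac12)/\sqrt n$, and $\phi(u)=u-2\max(t,0)\,\theta$. The derivative is $I$ on half of $Q$ and $I-2\theta\theta^T$ on the other half. Thus $|d\phi|^2=n$, and $d\phi$ has variance 1.

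The image density is 1 on its support, except on an overlap where it is 2. By the Berry–Esseen theorem, the volume of the overlap is

$$P\Big(t>0,\ \min_jU_j\ge\frac{2t}{\sqrt n}\Big)\le P\Big(0<t\le\frac{\log n}{\sqrt n}\Big)+n^{-2}=O\Big(\frac{\log n}{\sqrt n}\Big)$$

Hence $L=1+O(n^{-3/2}\log n)$ and $c\le1$, whereas the left side of Eq. 3 is at least 1.

**12. Notation for the proof of Theorem 1.** The symbol $\lesssim$ and the letter $C$ involve only absolute constants. For matrices, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\|\cdot\|_1$ is the trace norm. We use $|A|^2\le\|A\|_{\rm op}\|A\|_1$ and, for any orthonormal basis $(w_j)$,

$$\|A\|_1\le\sum_j|Aw_j|\le\sqrt n\,|A|$$

Rescale so that $h(X)=0$. Put $F=d\phi$, and let $R$ be its orthogonal polar factor. A Sobolev map is Lipschitz on each of countably many sets that cover almost all of $Q$. By the area formula, the density of $X$ at $\phi(u)$ is therefore at least $1/|\det F(u)|$ for almost every $u$. Hence $E\log|\det F|\ge0$. Applying $(t-1)^2\le t^2-1-2\log t$ to the singular values gives $L\ge1$ and

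$$E|F-R|^2\le E|F|^2-n\le\varepsilon n\tag{4}$$

Let $\tau$ act on each coordinate by $t\mapsto\operatorname{dist}(t,2\mathbb Z)$. Given a scale $0<s\le1$, let $x$ be uniform on $Q$, let $Z$ be an independent standard Gaussian vector, and put

$$V=\tau(x+sZ),\qquad\sigma=d\tau(x+sZ)=\operatorname{diag}(\sigma_j),\quad\sigma_j=\pm1$$

Then $V$ is uniform. A subscript $x$ denotes conditioning on $x$. Under such conditioning, $F$ and $R$ are evaluated at $V$. A superscript $j$ denotes the $j$th row. Define

$$\delta_j=\min(x_j,1-x_j),\qquad q_j=e^{-\delta_j/s},\qquad p_j=P_x(\sigma_j=-1)\le e^{-\delta_j^2/2s^2}\lesssim q_j^2$$

$$A(x)=E_xR,\qquad g_j=\operatorname{Var}_x(Re_j)=1-|Ae_j|^2,\qquad\eta_j^2=E_x|F^j-R^j|^2$$

Write $g=\sum g_j$, $\eta^2=\sum\eta_j^2$, and $\omega(s)=Eg/n$. Note that $Eq_j\le2s$ and $E\eta^2\le\varepsilon n$.

Let $S_s=A+\frac12A(I-A^TA)$, one Newton–Schulz step toward the orthogonal group. It is smooth in $x$, has operator norm at most 1, and satisfies $|S_s-A|^2\le g/4$. The averaging $R\mapsto A$ is the Neumann heat operator, which is self-adjoint with spectrum in $[0,1]$. Hence $\int|R-A|^2\le\int(|R|^2-|A|^2)=Eg$, and

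$$\int_Q|R-S_s|^2\lesssim n\,\omega(s)\tag{5}$$

When estimating at a fixed $x$, we may multiply $\phi$ by a constant orthogonal matrix so that $A(x)$ is symmetric and $0\preceq A\preceq I$. In this frame $A\succeq A^2$, so

$$E_x|(R-I)^j|^2=E_x|(R-I)e_j|^2=2(1-A_{jj})\le2g_j,\qquad\operatorname{tr}(I-A)\le g\tag{6}$$

**13. Entropy controls oscillation.** *For $0<s\le1$,*

$$n\,\omega(s)\lesssim\varepsilon^{1/4}n+E\sum_j\min(q_j,g_j^{1/4})\tag{7}$$

*Proof.* Fix $x$, use the frame of Eq. 6, and put $Y=\phi(V)$. We bound $h_x(Y_j)-h_x(V_j)$ in two ways.

*First bound.* The variable $x_j+sZ_j$ is determined by $V_j$ and by its integer part $m$. Hence $h(sZ_j)-h_x(V_j)$ is at most the entropy of $m$, which is

$$\lesssim\sum_{i\ne0}P_x(m=i)^{1/2}\lesssim q_j$$

Hermite expansion gives $\operatorname{Var}f(Z)\le E|\nabla f|^2-\frac12\operatorname{Var}(\nabla f)$ [compare C. Houdré and A. Kagan, *J. Theor. Probab.* **8**, 23 (1995)]. The gradient of $Y_j$ in $Z$ is $sF^j\sigma$. The Gaussian maximum entropy bound gives $h_x(Y_j)\le h(sZ_j)+\frac12(s^{-2}\operatorname{Var}_xY_j-1)$. Combining these facts and replacing $F$ by $R$,

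$$h_x(Y_j)-h_x(V_j)\le C(q_j+\eta_j+\eta_j^2)-\tfrac18\operatorname{Var}_x(R^j\sigma)\tag{8}$$

*Second bound.* The density $\nu$ of $V_j$ is a sum of reflected pieces of a Gaussian density cut at the integers. Its total variation on $\mathbb R$ is therefore $\lesssim1/s$. For $t>0$, put $\kappa(y)=\sup_u\nu(u)e^{-|y-u|/t}$. Then $\kappa\ge\nu$, and $\log\kappa$ is $(1/t)$-Lipschitz. Also

$$\kappa(y)\le\nu(y)+\int e^{-|y-z|/t}\,|d\nu|(z)$$

so $\int\kappa\le1+Ct/s$. Let $w$ be $Y_j-V_j$ minus its conditional mean. By Gibbs' inequality,

$$h_x(Y_j)\le-E_x\log\kappa(V_j+w)+\log\!\int\!\kappa\ \le\ h_x(V_j)+\frac{E_x|w|}{t}+\frac{Ct}{s}$$

The Gaussian Poincaré inequality and Eq. 6 give $E_xw^2\lesssim s^2(g_j+\eta_j^2)$. Optimizing $t$,

$$h_x(Y_j)-h_x(V_j)\le C(g_j^{1/4}+\eta_j^{1/2})\tag{9}$$

*Summation.* Use Eq. 9 on $J=\{j:g_j^{1/4}<q_j\}$ and Eq. 8 elsewhere. The $V_j$ are conditionally independent, so subadditivity of entropy gives

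$$h_x(Y)-h_x(V)\le C\sum_j\big[\min(q_j,g_j^{1/4})+\eta_j^{1/2}+\eta_j^2\big]-\tfrac18\sum_{j\notin J}\operatorname{Var}_x(R^j\sigma)$$

To remove $\sigma$, observe that

$$\sum_{j\notin J}|R^j(I-\sigma)|^2\le4\sum_{l\notin J}\mathbf 1_{\{\sigma_l=-1\}}+4\sum_{l\in J}|(R-I)e_l|^2$$

Since $g=\sum_j\operatorname{Var}_xR^j$, Eq. 6 yields

$$g\lesssim\sum_{j\notin J}\operatorname{Var}_x(R^j\sigma)+\sum_{j\notin J}p_j+\sum_{j\in J}g_j$$

The last two sums are $\lesssim\sum_j\min(q_j,g_j^{1/4})$.

The quantity $h_x(Y)-h_x(V)$ does not depend on the frame. Its mean is nonnegative, because $I(x;\phi(V))\le I(x;V)$ by data processing and $h(\phi(V))=h(V)=0$. Averaging over $x$, with $\sum_j\eta_j^{1/2}\le n^{3/4}\eta^{1/2}$, proves Eq. 7. ∎

**14. Oscillation controls total variation.** *Let $a(x)$ be a measurable diagonal matrix with entries $a_j\in[0,1]$, let $\xi$ be an independent standard Gaussian vector, and let $0<s,\lambda\le1$. The derivative of $S_s$ in the direction $a\xi$ satisfies*

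$$s\,E\|\partial_{a\xi}S_s(x)\|_1\lesssim\frac1\lambda\Big(n\,\omega(s)+\varepsilon^{1/4}n+E\sum_ja_j^2p_j\Big)+\lambda sn\tag{10}$$

The fixed-dimensional model for this estimate is the fact that monotone maps have locally bounded variation [G. Alberti and L. Ambrosio, *Math. Z.* **230**, 259 (1999)].

*Proof.* Fix $x$ and use the frame of Eq. 6. Until the final averaging, all expectations are conditional on $x$.

*Reduction to a skew part.* Put $B_l=s\,\partial_lA=E[Z_lR]$ and $B=\sum_l a_l\xi_lB_l$. Bessel's inequality gives $E|Bw|^2\le1$ and $E|B^Tw|^2\le1$ for unit vectors $w$. Differentiation gives

$$2s\,\partial_{a\xi}S_s=(B-B^T)+B(I-A^2)+(I-A^2)B+(I-A)B^T+AB^T(I-A)$$

Using an eigenbasis of $A$, each of the last four terms has mean trace norm at most $2\operatorname{tr}(I-A)\le2g$.

*Passage to a gradient.* Let $f(z)=s^{-1}(\phi-\mathrm{id})(\tau(x+sz))$, so that $df(Z)=(F-I)\sigma$. Put $H_l=E[Z_l\,df]$ and $H(v)=\sum_lv_lH_l$. Gaussian integration by parts gives the symmetry $H_le_j=H_je_l$. Moreover,

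$$B_l-H_l=E\,Z_l\big[(R-I)(I-\sigma)+(R-F)\sigma\big]$$

For the column $w_j=(1-\sigma_j)(R-I)e_j$, Hölder's inequality with exponents $2,4,4$ gives

$$\Big(\sum_l|EZ_lw_j|^2\Big)^{1/2}=\sup_{|T|=1}E\langle w_j,TZ\rangle\lesssim g_j^{1/2}p_j^{1/4}\lesssim\frac{g_j}\lambda+\lambda q_j$$

Sum over columns, and treat $(R-F)\sigma$ by Bessel's inequality. With $\operatorname{skew}H=(H-H^T)/2$, we obtain

$$sE\|\partial_{a\xi}S_s\|_1\le E\|\operatorname{skew}H(a\xi)\|_1+C\Big(\frac g\lambda+\lambda\sum_jq_j+\sqrt n\,\eta\Big)\tag{11}$$

*Duality.* Choose a skew matrix $T(\xi)$ of operator norm at most 1 with $\langle H(a\xi),T(\xi)\rangle=\|\operatorname{skew}H(a\xi)\|_1$. The matrices $T_l=E[\xi_lT(\xi)]$ are skew, satisfy $\sum T_l^TT_l\preceq I$ by Bessel's inequality, and give

$$E\|\operatorname{skew}H(a\xi)\|_1=\sum_la_l\langle H_l,T_l\rangle$$

Their Gram matrix $(\langle T_k,T_l\rangle)$ has trace at most $n$. Let $\Pi$ be its spectral projection for eigenvalues above $\Lambda=\varepsilon^{-1/2}$, so $\operatorname{rank}\Pi\le n/\Lambda$. Put $M_l=T_l-\sum_k\Pi_{lk}T_k$. These matrices are skew and satisfy

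$$\sum_lM_l^TM_l\preceq I,\qquad\sum_{k,l}\langle M_k,M_l\rangle^2\le\Lambda n$$

The symmetry of $H$ gives $H(v)e_j=E[Z_j\,df\,v]$, and hence $|H(v)|^2\le E|df\,v|^2$. Therefore

$$\sum_la_l\langle H_l,T_l-M_l\rangle=\sum_k\langle H(a\Pi e_k),T_k\rangle\le\sqrt{n\,E|df\,a\Pi|^2}\le\frac{2n}{\sqrt\Lambda}+\sqrt n\,\eta\tag{12}$$

*Testing against rigid motions.* Put $K_l=a_le_l+\lambda M_lZ$. The symmetry of $H$ and the skewness of $M_l$ give

$$E\langle e_l,df\,M_lZ\rangle=0,\qquad E\langle M_lZ,df\,e_l\rangle=\langle H_l,M_l\rangle$$

The tensor $E[(Z_iZ_k-\mathbf 1_{\{i=k\}})\partial_jf]$ is symmetric in $i,j,k$, so skewness also gives

$$E\langle M_lZ,df\,M_lZ\rangle=\langle M_l^TM_l,E\,df\rangle$$

With $W=a^2+\lambda^2\sum M_l^TM_l$, these three identities yield

$$\lambda\sum_la_l\langle H_l,M_l\rangle=\sum_lE\langle K_l,df\,K_l\rangle-\langle W,E\,df\rangle\tag{13}$$

For the first term on the right, write $df=(R-I)\sigma+(F-R)\sigma$. Given a vector $K$, put $w=(R-I)\sigma K$. Orthogonality of $R$ gives $\langle\sigma K,w\rangle=-\frac12|w|^2$, so

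$$\langle K,w\rangle=-\tfrac12|w|^2+\langle(I-\sigma)K,w\rangle\le\tfrac12|(I-\sigma)K|^2$$

The $j$th component of $M_lZ$ is independent of $Z_j$, because $M_l$ has zero diagonal. Hence

$$\tfrac12\sum_lE|(I-\sigma)K_l|^2\le2\sum_jp_j(a_j^2+\lambda^2)$$

The contribution of $(F-R)\sigma$ is at most $\eta\,(E|\sum_lK_lK_l^T|^2)^{1/2}$. This is $\lesssim\eta\sqrt{\Lambda n}$, because $0\preceq\sum_lK_lK_l^T\preceq2I+2\sum_lM_lZ(M_lZ)^T$ and

$$E\Big|\sum_lM_lZ(M_lZ)^T\Big|^2\le\sum_{k,l}\big(\langle M_k,M_l\rangle^2+2|M_k^TM_l|^2\big)\le(\Lambda+2)n$$

For the second term in Eq. 13, use $0\preceq W\preceq2I$, $|We_j|\le a_j^2+\lambda^2$, and Eq. 6:

$$\begin{aligned}-\langle W,E\,df\rangle&=\langle W,I-A\rangle+E\langle W(I-\sigma),R-I\rangle+E\langle W,(R-F)\sigma\rangle\\&\lesssim g+\sum_jp_j(a_j^2+\lambda^2)+\sqrt n\,\eta\end{aligned}$$

Combining Eqs. 11 to 13,

$$sE\|\partial_{a\xi}S_s\|_1\lesssim\frac1\lambda\Big(g+\sum_ja_j^2p_j+\eta\sqrt{\Lambda n}\Big)+\lambda\sum_jq_j+\frac n{\sqrt\Lambda}$$

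Averaging over $x$ gives Eq. 10. ∎

**15. Proof of Theorem 1.** Poincaré's inequality on $Q$ has constant $\pi^{-2}$ in every dimension, so it suffices to bound $E|F-O|^2$. Since $E|F-I|^2\le5n$, we may assume that $\varepsilon$ is below an absolute constant. Let $k$ be the largest integer with

$$\rho:=k^{-2k-1}\ge\varepsilon^{1/4}$$

Then $k$ is large, and $k\gtrsim\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

*Choice of a layer.* Equation 7 gives $\omega(\rho)\lesssim\rho$. Equation 10, with $a=I$ and $\lambda=1$, then gives $E\|\partial_\xi S_\rho(U)\|_1\lesssim n$.

For $i=1,\dots,k$, put $s_i=k^{-2i}$. Let $P_i(y)$ project onto the coordinates $j$ for which $y_j$ lies in the layer

$$s_i/k\le\min(y_j,1-y_j)<ks_i$$

The layers are disjoint. Hence $\sum_i\|TP_i\|_1\le\sqrt k\,\|T\|_1$ for every matrix $T$: for rank one this is the Cauchy–Schwarz inequality, and the general case follows from the singular value decomposition. Thus, for some $s=s_i$ and $P=P_i$,

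$$E\|\partial_\xi S_\rho(U)\,P(U)\|_1\lesssim n/\sqrt k\tag{14}$$

From now on, $V$, $g_j$, $p_j$, and $q_j$ refer to this scale $s$. Note that $\rho\le s/k$. Call $j$ *shallow* if $\delta_j\le s\log k$. The mean number of shallow indices is at most $2ns\log k$. We claim that

$$E\sum_{j\text{ shallow}}g_j\lesssim\frac{ns\log k}{\sqrt k}\tag{15}$$

*Proof of Eq. 15.* Let $\Phi$ be the Gaussian distribution function. Given $x$, let $\psi_j$ be the increasing map that carries a standard Gaussian to the law of $V_j$. Since $V_j$ is an $s$-Lipschitz function of $Z_j$, the Gaussian isoperimetric inequality on the line gives

$$\Phi^{-1}\big(P_x(V_j\le y+t)\big)\ge\Phi^{-1}\big(P_x(V_j\le y)\big)+t/s\qquad(t\ge0)$$

Thus $0\le\psi_j'\le s$.

We use the rotation method of Maurey and Pisier [G. Pisier, *Lect. Notes Math.* **1206**, 167 (1986)]. With $Z'$ an independent copy of $Z$, put

$$y_j(t)=\psi_j(Z_j\cos t+Z_j'\sin t),\qquad0\le t\le\pi/2$$

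Given $x$, the endpoints are independent copies of $V$. Each $y(t)$ is unconditionally uniform. Given $x$ and $y(t)$, the velocity is a centered Gaussian with covariance $\preceq s^2I$. Jensen's inequality and Eq. 14 therefore give

$$E\|\partial_{y'(t)}S_\rho(y(t))\,P(y(t))\|_1\lesssim sn/\sqrt k$$

Let $P_0$ project onto the coordinates that stay in the layer for all $t$. Put $\Delta=S_\rho(y(\pi/2))-S_\rho(y(0))$. Since $P(y(t))P_0=P_0$, integration along the path gives

$$E|\Delta P_0|^2\le2E\|\Delta P_0\|_1\lesssim sn/\sqrt k$$

A shallow coordinate rarely leaves the layer. By symmetry, suppose $x_j\le s\log k$. The density bound $\nu\lesssim1/s$ gives $P_x(V_j<s/k)\lesssim1/k$, and the Gaussian tail gives $P_x(V_j\ge ks)\lesssim1/k$. Hence $\psi_j$ maps $(-r,r)$ into the layer, where $\Phi(-r)=C/k$. By the Cauchy–Schwarz inequality,

$$\Phi'(t)=E[Z_1;\,Z_1>|t|]\le\Phi(-|t|)^{1/2}\quad\text{for all }t\tag{16}$$

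The probability of leaving is thus at most $P(Z_j^2+Z_j'^2\ge r^2)=e^{-r^2/2}\lesssim k^{-1/2}$.

Each column of $\Delta$ has length at most 2, so $E\sum_{j\text{ shallow}}|\Delta e_j|^2\lesssim ns\log k/\sqrt k$. By Eq. 5, replacing $S_\rho$ by $R$ at both endpoints adds $\lesssim n\rho$, up to a constant factor. After this replacement the left side is $2E\sum_{j\text{ shallow}}g_j$. This proves Eq. 15.

*Conclusion.* In Eq. 7, use $g_j^{1/4}$ for shallow indices and $q_j$ for the others. The latter contribute at most $2ns/k$. Hölder's inequality and Eq. 15 give

$$\omega(s)\lesssim\rho+\frac sk+(s\log k)^{3/4}\Big(\frac{s\log k}{\sqrt k}\Big)^{1/4}\lesssim s\lambda^2,\qquad\lambda:=k^{-1/16}\sqrt{\log k}$$

Here $\lambda\le1$ because $k$ is large.

Apply Eq. 10 with this $\lambda$ and with $a_j=\Phi'(\Phi^{-1}(x_j))$. Equation 16 gives $a_j^2\le\delta_j$, so $Ea_j^2p_j\le2s^2\lesssim s\lambda^2$. Also $\varepsilon^{1/4}\le s/k\lesssim s\lambda^2$. It follows that

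$$E\|\partial_{a\xi}S_s(x)\|_1\lesssim\lambda n$$

The path with coordinates $\Phi(Z_j\cos t+Z_j'\sin t)$ joins independent uniform points $U$ and $U'$. At each time, its position and velocity have the law of $(x,a\xi)$. Hence $E\|S_s(U)-S_s(U')\|_1\lesssim\lambda n$, and Eq. 5 gives

$$E|R(U)-R(U')|^2\lesssim\lambda n$$

Choose $u'$ so that $O=R(u')$ satisfies $E|R(U)-O|^2\lesssim\lambda n$. By Eq. 4,

$$E|F-O|^2\lesssim(\lambda+\varepsilon)n\lesssim n\,[\log(1/\varepsilon)]^{-1/17}\qquad∎$$

**16. Proof of Theorem 2.** (i) Suppose $L(\phi)\le1+\varepsilon$. By Theorem 1, some coordinate $X'_j$ of $c^{-1}O^T(\phi(U)-b)$ satisfies

$$E(X_j'-U_j)^2\le C[\log(1/\varepsilon)]^{-1/17}$$

Up to location and scale, $X'_j$ is Gaussian or has density proportional to $(1-t^2)_+^{(n-1)/2}$ with $n\ge2$. After standardization these symmetric laws converge to the Gaussian in the quadratic Wasserstein metric. Together with the Gaussian they form a compact set that excludes the uniform law. The correlation $r$ of $X'_j$ and $U_j$ is therefore bounded away from $\pm1$ by an absolute constant. Since $E(X'_j-U_j)^2\ge(1-r^2)/12$, $\varepsilon$ is bounded below.

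(ii) Normalize $\mu$ to have mean 0 and entropy 0, and suppose that $L\to1$ along some sequence of coordinate systems. Taking one row of $O$ in Theorem 1 gives a sequence of unit vectors $(\alpha_i)$ for which $\sum\alpha_i\zeta_i$ converges in law to $\mu$. Here the $\zeta_i$ are independent and uniform on $[-\frac12,\frac12]$. After relabeling, changing signs, and passing to a subsequence, $\alpha_1=\max|\alpha_i|$ converges to some $\alpha$, and $\sum_{i\ge2}\alpha_i\zeta_i$ converges in law to some $\chi$. Second moments converge too, because fourth moments are bounded.

If $\alpha=0$, the central limit theorem makes $\mu$ Gaussian with variance $1/12$. Its entropy is then $\frac12\log(\pi e/6)>0$, a contradiction.

If $0<\alpha<1$, use the entropy power inequality. For independent real variables of finite variance and entropy, it states that $e^{2h(Y+Y')}\ge e^{2h(Y)}+e^{2h(Y')}$, with equality only if both are Gaussian [A. J. Stam, *Inf. Control* **2**, 101 (1959); E. A. Carlen and A. Soffer, *Commun. Math. Phys.* **140**, 339 (1991)]. It gives $\sum_{i\ge2}\alpha_i\zeta_i$ an entropy of at least $\frac12\log(1-\alpha_1^2)$. Entropy is upper semicontinuous under convergence in law with converging second moments, so $e^{2h(\chi)}\ge1-\alpha^2$. Since $\alpha\zeta_1$ is not Gaussian,

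$$1=e^{2h(\mu)}>\alpha^2+(1-\alpha^2)=1$$

again a contradiction.

Therefore $\alpha=1$, and $\mu$ is uniform on an interval, contrary to hypothesis. ∎
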